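\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Adaptive Regularized Submodular Maximization:\\
A Proof by Lottery Tickets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the guarantees of Tang and Yuan for
adaptively selecting at most $k$ out of $n$ items, when the goal is to maximize
an adaptive submodular revenue $g$ minus a modular cost $c$. Their policies earn
at least $\alpha\, g_{avg}(\pi^o)-c_{avg}(\pi^o)$, where $\pi^o$ is an optimal
policy. The factor $\alpha$ is $1-\frac1e$ for monotone $g$,
$1-\frac1e-\epsilon$ for monotone $g$ with $O(n\log\epsilon^{-1})$ queries, and
$\frac1e$ for non-monotone $g$. Our proof is an exchange argument. It starts from
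$k$ lottery tickets, each of which costs $c_{avg}(\pi^o)/k$ and wins the whole
optimal solution with probability $1/k$, and trades them one by one for greedy
rounds. No trade loses value. The factor $1-\frac1e$ comes from the probability
that at least one ticket wins, and $\frac1e$ from the probability that exactly
one does.
\end{abstract}

\section{Introduction}
Greedy selection is the basic method for maximizing a non-negative submodular
function under a cardinality constraint. It achieves the ratio $1-1/e$ for
monotone functions \cite{nwf}, and a randomized version achieves $1/e$ in general
\cite{bfns}. Once item costs are subtracted, the objective can be negative and
these results no longer apply. Harshaw et al.\ \cite{hfwk} recover a guarantee by
\emph{distorting} the greedy rule: in round $i$ of $k$, marginal revenues are
multiplied by $(1-1/k)^{k-i}$, while costs count in full.

Tang and Yuan \cite{ty} carry this rule over to the adaptive setting, in which
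selecting an item reveals its random state. The task is to maximize the expected
profit $g_{avg}(\pi)-c_{avg}(\pi)$ over policies $\pi$ that select at most $k$
items. For an optimal policy $\pi^o$, they prove
\[
g_{avg}(\pi)-c_{avg}(\pi)\ \ge\ \alpha\, g_{avg}(\pi^o)-c_{avg}(\pi^o)
\]
in three cases. For monotone $g$, a greedy policy $\pi^d$ has $\alpha=1-1/e$, and
a linear-time policy $\pi^l$ has $\alpha=1-1/e-\epsilon$. For non-monotone $g$, a
random greedy policy $\pi^r$ has $\alpha=1/e$. Their analysis follows the
increments of a distorted objective through nine lemmas, and imports two more
from \cite{tang}.

We derive all three results from one observation. Imagine that every round after
round $i$ is replaced by a lottery ticket that wins the optimal revenue with
probability $1/k$. The cost of round $i$ is paid in any case. Its revenue matters
only if all the later tickets lose, which has probability $(1-1/k)^{k-i}$. So the
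distorted score of an item is exactly its value to the ticket holder, and a round
that maximizes this score is worth at least as much as one more ticket.

This simplifies the analysis in three ways. First, the factor $1-1/e$ is read off
as a winning probability, with no increment identity for the distorted objective
and no series to sum. Second, the linear-time result becomes the first result
applied to a different benchmark, so $\epsilon$ is never carried through the
rounds. Third, the non-monotone result follows by awarding the prize only when
exactly one ticket wins, with no estimate of how the optimum decays over the whole
run. Two short lemmas serve all three theorems, and no outside result is used.

\section{Related Work}
Sviridenko et al.\ \cite{svw} obtain guarantees of the above form in the
non-adaptive setting. Feldman \cite{feldman} introduces the time-varying
objective, Harshaw et al.\ \cite{hfwk} give its discrete form, and Lu et al.\
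\cite{lyg} treat non-monotone revenues. The proofs in \cite{hfwk,ty} are the
closest to ours, and the simplest earlier ones that we know. Recently,
\cite{gkss,koss} reach the factors $1-1/e$ and $1/e$ through Poisson processes;
these are different algorithms, for non-adaptive problems with a matroid
constraint.

Our single-round ingredients are known, and we prove them again in full.
Lemma~\ref{lem:sum} is a standard tool of adaptive submodularity \cite{gk,gkk},
and Lemma~\ref{lem:ticket} rearranges the per-round estimate of \cite{hfwk,ty}.
The sampling step in Theorem~\ref{thm:l} follows \cite{lazier,hfwk}.
Inequality~\eqref{eq:loss} is the inductive step of Lemma~1 in \cite{tang}. Hybrid
arguments are a standard device, and reading $1-1/e$ as the chance of at least one
success is familiar from randomized rounding. Our contribution is the exchange of
tickets for rounds, which we have not seen elsewhere. In the monotone case it also
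explains the distorted objective of \cite{hfwk,ty}, which is the part of the value
of our hybrid that depends on the selected items.

\section{Preliminaries}
Throughout, $1\le k\le n$ and $q=1-1/k$, with the convention $0^0=1$. Recall that
$q^k\le 1/e\le q^{k-1}$.

\subsection{Items and States}
Let $E$ be a set of $n$ items and $O$ a finite set of states. The random
\emph{realization} $\Phi:E\to O$ has a known distribution, under which the states
may be correlated. A \emph{partial realization} $\psi$ assigns states to a subset
$\mathrm{dom}(\psi)$ of $E$, and $\Phi\sim\psi$ is the event that $\Phi$ extends
$\psi$. We consider only those $\psi$ for which this event has positive
probability.

\subsection{Revenue and Cost}
A set $Y\subseteq E$ earns the revenue $g(Y,\Phi)\ge0$ and costs
$c(Y)=\sum_{x\in Y}c_x$, where $c_x\ge0$. One value oracle query returns
\[
g(x\mid\psi)=\E\big[g(\mathrm{dom}(\psi)\cup\{x\},\Phi)
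 -g(\mathrm{dom}(\psi),\Phi)\ \big|\ \Phi\sim\psi\big],
\]
which is zero if $x\in\mathrm{dom}(\psi)$.

\begin{definition}[Adaptive Submodularity and Monotonicity \cite{gk}]
The function $g$ is adaptive submodular if $g(x\mid\psi')\le g(x\mid\psi)$
whenever $\psi'$ extends $\psi$ and $x\notin\mathrm{dom}(\psi')$. It is adaptive
monotone if $g(x\mid\psi)\ge0$ for all $x$ and $\psi$.
\end{definition}

We always assume that $g$ is adaptive submodular. Let $E'=E\cup D$, where $D$
consists of $k$ dummy items with a single state, no cost and no effect on $g$.
Passing to $E'$ preserves both properties, and selecting a dummy amounts to doing
nothing.

\subsection{Problem Formulation}
A \emph{policy} selects items one at a time and observes their states. It decides
what to select, and when to stop, from its observations and from coins independent
of $\Phi$. Naming an item a second time has no effect. For a random set $A$, write
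\[
\bar g(A)=\E[g(A,\Phi)],\qquad g(x\mid A)=g(x\mid\Phi|_A).
\]
The first is a number and the second is a random variable. If $\pi$ selects $A$,
then $g_{avg}(\pi)=\bar g(A)$ and $c_{avg}(\pi)=\E[c(A)]$.

Let $\Omega$ be the set of policies that select exactly $k$ distinct items of
$E'$. Any policy that selects at most $k$ items of $E$ can be padded with dummies
to lie in $\Omega$. Let $\pi^o$ maximize $g_{avg}-c_{avg}$ over $\Omega$.

Different policies are run on the same $\Phi$ with independent coins. Running one
after another, with the second ignoring what the first observed, is again a
policy. It selects the union of the two sets, in either order.

If a policy selects $A$, and the item $x$ is determined by its observations and
coins, then
\begin{equation}\label{eq:step}
\bar g(A\cup\{x\})-\bar g(A)=\E[g(x\mid A)].
\end{equation}
To see this, fix the coins. If the policy ends with the observations $\psi$ under
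one realization, it does so under exactly those realizations that extend $\psi$,
and $x$ is the same for all of them. Conditioned on this event, \eqref{eq:step} is
the definition of $g(x\mid\psi)$. Now average over $\psi$ and the coins.

Each of the three policies below starts from $S_0=\emptyset$ and has $k$ rounds.
In round $i=1,\dots,k$, it gives items the \emph{score}
\[
H_i(x)=q^{k-i}g(x\mid S_{i-1})-c_x,
\]
chooses an item $x_i$, observes its state, and sets $S_i=S_{i-1}\cup\{x_i\}$.
Dummies have score zero, and ties are broken by any fixed rule.

\begin{definition}[Keeping Pace]
Let $\sigma\in\Omega$ select the random set $T$. A $k$-round policy $\pi$ keeps
pace with $\sigma$ if
$\E[H_i(x_i)]\ge\frac1k\,\E\big[\sum_{y\in T}H_i(y)\big]$ in every round $i$.
\end{definition}

\section{Monotone $g$: Adaptive Distorted Greedy Policy}
\subsection{Design of $\pi^d$}
The policy $\pi^d$ takes as $x_i$ an item of $E'$ with the highest score. It makes
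at most $nk$ queries. A maximum is at least an average, so $\pi^d$ keeps pace with
$\pi^o$.

\subsection{Performance Analysis}
We begin with the two lemmas. Neither needs monotonicity.

\begin{lemma}\label{lem:sum}
Suppose that a policy selects $A$ and then names, possibly adaptively, a set
$Y=\{y_1,\dots,y_k\}$ of $k$ distinct items, which may meet $A$. Then
\[
\bar g(A\cup Y)-\bar g(A)\le\E\Big[\sum_{y\in Y}g(y\mid A)\Big].
\]
\end{lemma}
\begin{proof}
Let $A_j=A\cup\{y_1,\dots,y_j\}$. By \eqref{eq:step}, the left side equals
$\sum_j\E[g(y_j\mid A_{j-1})]$. We have $g(y_j\mid A_{j-1})\le g(y_j\mid A)$: both
sides vanish if $y_j\in A$, and otherwise $y_j\notin A_{j-1}$ and adaptive
submodularity applies.
\end{proof}

The second lemma says that, when revenue has weight $q^{k-i}$, round $i$ is worth
at least as much as a $1/k$ chance of receiving all of $T$, bought for $1/k$ of
its expected cost.

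\begin{lemma}\label{lem:ticket}
Let $\pi$ keep pace with $\sigma$, which selects $T$, and let $C=c_{avg}(\sigma)$.
In every round $i$,
\[
q^{k-i}\,\bar g(S_i)-\E[c_{x_i}]\ \ge\
q^{k-i}\Big(q\,\bar g(S_{i-1})+\frac1k\,\bar g(S_{i-1}\cup T)\Big)-\frac Ck .
\]
\end{lemma}
\begin{proof}
Subtract $q^{k-i}\bar g(S_{i-1})$ from both sides. The left side becomes
$\E[H_i(x_i)]$, by \eqref{eq:step}. The right side becomes at most
$\frac1k\E\big[\sum_{y\in T}H_i(y)\big]$, by Lemma~\ref{lem:sum} with $A=S_{i-1}$
and $Y=T$. Since $\pi$ keeps pace with $\sigma$, the claim follows.
\end{proof}

We can now trade tickets for rounds.

\begin{theorem}\label{thm:d}
Let $g$ be adaptive monotone. If $\pi$ keeps pace with $\sigma$, then
\[
g_{avg}(\pi)-c_{avg}(\pi)\ \ge\
\Big(1-\frac1e\Big)g_{avg}(\sigma)-c_{avg}(\sigma).
\]
In particular, this holds for $\pi=\pi^d$ and $\sigma=\pi^o$.
\end{theorem}
\begin{proof}
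Let $T$ and $C$ be as in Lemma~\ref{lem:ticket}. Note that
$\bar g(T)\le\bar g(S_{i-1}\cup T)$: if we run $\sigma$ first and $\pi$ afterwards,
then by \eqref{eq:step} and monotonicity no round of $\pi$ lowers $\bar g$.

Take $k$ tickets, each of which costs $C/k$ and wins independently with
probability $1/k$. For $0\le i\le k$, \emph{hybrid $i$} plays rounds $1,\dots,i$
of $\pi$, paying $c_{x_1}+\dots+c_{x_i}$, and buys tickets $i+1,\dots,k$. It
receives
\[
\bar g(S_i)\ \text{ if none of its tickets wins},\qquad
\bar g(T)\ \text{ if at least one wins}.
\]
Let $V_i$ be its expected receipts minus its expected payments. Hybrid $0$ holds
only tickets, and hybrid $k$ is $\pi$, overcharged if it names an item twice.
Hence
\[
V_0\ge(1-q^k)\,\bar g(T)-C,\qquad V_k\le g_{avg}(\pi)-c_{avg}(\pi).
\]

It remains to show that $V_{i-1}\le V_i$. Both hybrids hold tickets
$i+1,\dots,k$. Given the number of winners among these common tickets, their
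expected receipts are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\text{common winners}&\text{hybrid }i-1&\text{hybrid }i\\ \hline
0& q\,\bar g(S_{i-1})+\frac1k\,\bar g(T)&\bar g(S_i)\\
\ge1&\bar g(T)&\bar g(T)
\end{array}
\]
The first row has probability $q^{k-i}$. The payments differ only in that hybrid
$i$ pays $c_{x_i}$ in place of $C/k$. As $\bar g(T)\le\bar g(S_{i-1}\cup T)$,
Lemma~\ref{lem:ticket} gives $V_{i-1}\le V_i$.
\end{proof}

\section{Monotone $g$: Linear-time Adaptive Distorted Greedy Policy}
\subsection{Design of $\pi^l$}
Fix $\epsilon\in(0,1)$ and let $s=\lceil\frac nk\log_2\frac1\epsilon\rceil$. In
round $i$, the policy $\pi^l$ draws a uniformly random set $R_i\subseteq E'$ of
size $s$, or takes $R_i=E'$ if $s>n+k$. It chooses an item of $R_i\cup D$ with the
highest score. It makes at most $ks\le n\log_2\frac1\epsilon+k$ queries.

Including $D$ lets the policy decline a sample in which every score is negative.
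This step is explicit in \cite{hfwk}. The pseudocode of \cite{ty} leaves it out,
but the guarantee needs it: if $g=0$ and every real item costs $1$, no real item
may ever be selected.

\subsection{Performance Analysis}
We only have to find a benchmark with which $\pi^l$ keeps pace.

\begin{theorem}\label{thm:l}
If $g$ is adaptive monotone, then
\[
g_{avg}(\pi^l)-c_{avg}(\pi^l)\ \ge\
\Big(1-\frac1e-\epsilon\Big)g_{avg}(\pi^o)-c_{avg}(\pi^o).
\]
\end{theorem}
\begin{proof}
Fix $\Phi$, the coins of $\pi^o$ and the samples before round $i$. This fixes the
scores $H_i$ and the $k$-element set $T^o$ selected by $\pi^o$, while $R_i$ remains
uniform. The probability that $R_i$ misses $T^o$ is at most
$(1+k/n)^{-s}\le2^{-ks/n}\le\epsilon$, because $1+t\ge2^t$ on $[0,1]$. Given that
$R_i$ meets $T^o$, a uniform member of $R_i\cap T^o$ is uniform on $T^o$ by
symmetry, and $x_i$ scores at least as much as that member. Since $H_i(x_i)$ is
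never negative,
\[
\E_{R_i}[H_i(x_i)]
\ \ge\ (1-\epsilon)\,\E_{R_i}[H_i(x_i)\mid R_i\cap T^o\ne\emptyset]
\ \ge\ \frac{1-\epsilon}{k}\sum_{y\in T^o}H_i(y).
\]
Averaging over what was fixed shows that $\pi^l$ keeps pace with the policy
$\sigma$ that runs $\pi^o$ with probability $1-\epsilon$ and selects $D$ otherwise.
We have $g_{avg}(\sigma)\ge(1-\epsilon)g_{avg}(\pi^o)$ and
$c_{avg}(\sigma)\le c_{avg}(\pi^o)$, so Theorem~\ref{thm:d} gives the result.
\end{proof}

\section{Non-monotone $g$: Adaptive Random Distorted Greedy Policy}
\subsection{Design of $\pi^r$}
In round $i$, the policy $\pi^r$ forms the set $M_i$ of the $k$ items of $E'$ with
the highest scores, and draws $x_i$ uniformly from $M_i$. It makes at most $nk$
queries. No $k$ items have a larger total score than $M_i$, so $\pi^r$ keeps pace
with $\pi^o$.

\subsection{Performance Analysis}
Without monotonicity, a round can damage the prize. We therefore let a ticket do
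damage too, by ruling that a second win cancels the prize. This gives the bound
for $\pi^r$ stated in the abstract of \cite{ty}.

\begin{theorem}\label{thm:r}
For every non-negative adaptive submodular $g$,
\[
g_{avg}(\pi^r)-c_{avg}(\pi^r)\ \ge\ \frac1e\,g_{avg}(\pi^o)-c_{avg}(\pi^o).
\]
\end{theorem}
\begin{proof}
Use the tickets and payments from the proof of Theorem~\ref{thm:d}, with
$\pi=\pi^r$ and $\sigma=\pi^o$. This time hybrid $i$ receives
\[
\bar g(S_i)\ \text{ if none of its tickets wins},\qquad
\bar g(S_i\cup T)\ \text{ if exactly one wins},\qquad
0\ \text{ otherwise}.
\]
Exactly one of $k$ tickets wins with probability $q^{k-1}\ge1/e$. Hence
\[
V_0\ge\frac1e\,\bar g(T)-C,\qquad V_k\le g_{avg}(\pi^r)-c_{avg}(\pi^r).
\]
To show that $V_{i-1}\le V_i$, we again compare expected receipts given the number
of winners among tickets $i+1,\dots,k$.
\[
\renewcommand{\arraystretch}{1.3}
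\begin{array}{c|c|c}
\text{common winners}&\text{hybrid }i-1&\text{hybrid }i\\ \hline
0& q\,\bar g(S_{i-1})+\frac1k\,\bar g(S_{i-1}\cup T)&\bar g(S_i)\\
1& q\,\bar g(S_{i-1}\cup T)&\bar g(S_i\cup T)\\
\ge2&0&0
\end{array}
\]
The first row, taken together with the payments, favors hybrid $i$ by
Lemma~\ref{lem:ticket}.

For the second row, put $A=S_{i-1}\cup T$. A policy can play $i-1$ rounds of
$\pi^r$, then run $\pi^o$, and then name either $x_i$ or all of $M_i$. The draw of
$x_i$ from $M_i$ uses a fresh coin. So \eqref{eq:step}, Lemma~\ref{lem:sum} and
$g\ge0$ give, in this order,
\begin{equation}\label{eq:loss}
\bar g(S_i\cup T)
=\bar g(A)+\frac1k\,\E\Big[\sum_{y\in M_i}g(y\mid A)\Big]
\ \ge\ q\,\bar g(A)+\frac1k\,\bar g(A\cup M_i)
\ \ge\ q\,\bar g(A).
\end{equation}
Thus the second row favors hybrid $i$ as well, and $V_{i-1}\le V_i$.
\end{proof}

\section{Conclusion}
We have obtained the three guarantees of Tang and Yuan by comparing $k$ greedy
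rounds with $k$ lottery tickets. The distortion in round $i$ is the probability
that all later tickets lose. The two approximation factors come from the
probabilities of at least one win and of exactly one win, and the cost term is the
price of the tickets. The optimality of $\pi^o$ was never used, so the bounds hold
against every policy that selects at most $k$ items.

\begin{thebibliography}{99}
\bibitem{bfns} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz,
\emph{Submodular maximization with cardinality constraints}, SODA, 2014.

\bibitem{feldman} M.~Feldman,
\emph{Guess free maximization of submodular and linear sums},
Algorithmica, 83 (2021).

\bibitem{gkss} A.~Ganz Rozenman, A.~Kulik, R.~Schwartz, and M.~Singh,
\emph{A Poisson process for submodular maximization}, STOC, 2026.
arXiv:2605.03071.

\bibitem{gk} D.~Golovin and A.~Krause,
\emph{Adaptive submodularity: Theory and applications in active learning and
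stochastic optimization}, J. Artificial Intelligence Research, 42 (2011).

\bibitem{gkk} A.~Gotovos, A.~Karbasi, and A.~Krause,
\emph{Non-monotone adaptive submodular maximization}, IJCAI, 2015.

\bibitem{hfwk} C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi,
\emph{Submodular maximization beyond non-negativity: Guarantees, fast algorithms,
and applications}, ICML, 2019. arXiv:1904.09354.

\bibitem{koss} A.~Kulik, T.~Oliveira, R.~Schwartz, and M.~Singh,
\emph{If it is good then drop it -- a spiteful Poisson process for submodular
maximization}, arXiv:2608.05062, 2026.

\bibitem{lyg} C.~Lu, W.~Yang, and S.~Gao,
\emph{Regularized non-monotone submodular maximization}, arXiv:2103.10008, 2021.

\bibitem{lazier} B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, and
A.~Krause, \emph{Lazier than lazy greedy}, AAAI, 2015.

\bibitem{nwf} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher,
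\emph{An analysis of approximations for maximizing submodular set functions---I},
Mathematical Programming, 14 (1978).

\bibitem{svw} M.~Sviridenko, J.~Vondr\'ak, and J.~Ward,
\emph{Optimal approximation for submodular and supermodular optimization with
bounded curvature}, Mathematics of Operations Research, 42 (2017).

\bibitem{tang} S.~Tang,
\emph{Beyond pointwise submodularity: Non-monotone adaptive submodular
maximization in linear time}, Theoretical Computer Science, 850 (2021).
arXiv:2008.05004.

\bibitem{ty} S.~Tang and J.~Yuan,
\emph{Adaptive regularized submodular maximization}, arXiv:2103.00384, 2021.
Also in ISAAC, 2021; our comments refer to the arXiv text.
\end{thebibliography}
\end{document}
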